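# Near-Optimal Plug-in Reductions for Complex Objectives and Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classification problems whose objective and constraints are convex Lipschitz functions of a $d$-dimensional confusion vector. Tavker, Ramaswamy and Narasimhan (2020) solve such problems to accuracy $\epsilon$ with $O(1/\epsilon^2)$ calls to a plug-in routine. Cutting-plane methods improve the dependence on $\epsilon$, but their bounds are at least linear in $d$. We show that $\widetilde O(\epsilon^{-2/3})$ calls suffice if the routine predicts with a softmax in place of an argmax. The bound is independent of $d$, the number of constraints and the sample size, and it improves on the $\widetilde O(1/\epsilon)$ calls that Nesterov's smoothing gives for the same routine. We also prove that every randomized algorithm needs $\Omega(\min\{d,\epsilon^{-2/3}\})$ calls, so the exponent is optimal. With argmax plug-in classifiers alone, we obtain $\widetilde O(\sqrt n/\epsilon)$ calls for $n$ classes.

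## 1 Introduction

Classifiers are often judged by metrics such as the H-mean or the worst-class error, and are required to meet fairness or coverage constraints. These quantities are functions of the confusion matrix and are not averages of per-example losses. A standard way to optimize them is to fit one class probability model and then call a *plug-in routine* repeatedly. Each call turns a weight vector into a classifier and evaluates it in one pass over the data.

Tavker et al. [1] reduced the number of calls from the $O(1/\epsilon^3)$ of Narasimhan [2] to $O(1/\epsilon^2)$. Their classifier has error $O(\epsilon+\sqrt\rho)$, where $\rho$ measures the estimation error, and they left lower bounds as an open question. We determine the number of calls up to logarithmic factors when the routine may be *hard* (argmax) or *soft* (softmax). In the table, the radius and Lipschitz constants of Section 2 are fixed, and $\widetilde O$ hides logarithms.

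| Method | Type of call | Number of calls |
|---|---|---|
| Split Frank–Wolfe [1], descent–ascent [3, 4] | hard | $O(1/\epsilon^2)$ |
| Ellipsoid [4], faster cutting planes [5] | hard | at best $\widetilde O(d)$ |
| Nesterov's smoothing [6] applied to the dual | soft | $\widetilde O(1/\epsilon)$ |
| **Theorem 1** | hard | $\widetilde O(\sqrt n/\epsilon)$ |
| **Theorem 1** | soft | $\widetilde O(\epsilon^{-2/3})$ |
| **Theorem 2** | either | $\Omega(\min\{d,\epsilon^{-2/3}\})$ |

Our approach rests on a cutting-plane method with a Gaussian weight. If all cuts lie within distance $G$ of an $s$-dimensional subspace, it stops after about $s+(G/\epsilon)^2$ cuts. When an attempt to produce such a cut with soft calls fails, we either decrease a bounded potential or find a new direction of high curvature. Each event happens only $\widetilde O(1/G)$ times, and $G\approx\epsilon^{2/3}$ balances the costs.

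**Contributions.** (i) We give a new reduction to plug-in calls (Section 3). (ii) We prove that it is consistent and attains the bounds above (Section 4). (iii) We prove a lower bound that allows randomized algorithms and arbitrary output classifiers (Section 5).

**Related Work.** The closest work is the journal extension [4] of [1], which adds descent–ascent and ellipsoid methods for non-smooth metrics. Soft plug-in classifiers are used for linear constraints by Chzhen et al. [7], together with stochastic gradient methods.

The exponent $2/3$ is known for matrix games. Karmarkar et al. [8] solve $\ell_2$-$\ell_1$ games with $\widetilde O(\epsilon^{-2/3})$ matrix–vector products, matching the deterministic lower bound of Kornowski and Shamir [9]. Wu and Fang [10] give randomized lower bounds. We borrow two ideas from [8]: a failed smoothness test reveals a direction that can be charged to a trace bound, and iterates should be compared at several time scales. Section 4 explains how the results differ.

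The center-of-gravity method is classical; see [11]. Bubeck and Lee [12] combine cutting-plane centers with descent steps, and Gladin [13] runs cutting planes in an adaptively discovered subspace. Our lower bound reduces plug-in calls to rank testing for Wishart matrices, whose hardness is known [14, 15, 16].

## 2 Preliminaries and Background

Let $(X,Y)$ be a random example in $\mathcal X\times[n]$ with $n\ge2$, and let $\eta_y(x)=\mathbf P(Y=y\mid X=x)$. A randomized classifier is a map $h:\mathcal X\to\Delta_n$. Unmarked norms are Euclidean.

**Confusion vectors.** As in [1], fix sufficient statistics $\sigma:\mathcal X\times[n]\times[n]\to\mathbb R^d$ and put
$$C[h]=\mathbf E\sum_j h_j(X)\,\sigma(X,Y,j).$$
Let $\mathcal D$ be a known compact convex set that contains the values of $\sigma$ and lies in a ball of radius $B$. For the confusion matrices of $m$ disjoint groups, $d=mn^2$, $\mathcal D$ is the simplex and $B=1$. For arbitrary statistics in $[0,1]^d$, one may take $B=\sqrt d/2$.

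**Learning problem.** Let $\psi,\phi_1,\dots,\phi_K$ be convex and $L$-Lipschitz on $\mathcal D$, and let $h^*$ solve
$$\min_h\ \psi(C[h])\quad\text{s.t.}\quad \phi_k(C[h])\le0\ \ \forall k\in[K].$$
Write $\psi^*=\psi(C[h^*])$. The achievable set $\mathcal C=\{C[h]\}$ and the feasible set $\mathcal F=\{\mathbf u\in\mathcal D:\phi_k(\mathbf u)\le0\ \forall k\}$ are convex.

**Estimates.** We are given a class probability model $\widehat\eta$ and $N$ i.i.d. unlabeled instances independent of it. Let $\widehat{\mathbf E}$ denote the average over these instances, and define
$$\theta_j(x)=\sum_y\widehat\eta_y(x)\sigma(x,y,j),\qquad \widehat C[h]=\widehat{\mathbf E}\sum_j h_j\theta_j,\qquad \widehat{\mathcal C}=\{\widehat C[h]\}\subseteq\mathcal D.$$

## 3 Reduction-based Algorithm

In this section we translate and rescale so that $\mathcal D$ lies in the unit ball and $\epsilon\le1$.

### 3.1 Plug-in Routines

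A **hard call** at $\mathbf a\in\mathbb R^d$ returns the classifier $g_{\mathbf a}(x)=\operatorname{argmax}_j\langle\mathbf a,\theta_j(x)\rangle$, with ties going to the smallest index. It also returns $\widehat C[g_{\mathbf a}]$, which maximizes $\langle\mathbf a,\cdot\rangle$ over $\widehat{\mathcal C}$. This is the classifier of [1, Algorithm 2] for the loss vector $-\mathbf a$. We estimate its confusion vector from $\widehat\eta$, whereas [1] uses held-out labels.

A **soft call** at $\mathbf a$ returns
$$h_{\mathbf a,j}(x)\propto\exp\langle\mathbf a,\theta_j(x)\rangle,\qquad \mathbf u(\mathbf a)=\widehat C[h_{\mathbf a}],\qquad f(\mathbf a)=\widehat{\mathbf E}\log\sum_j\exp\langle\mathbf a,\theta_j\rangle .$$
Equivalently, $h_{\mathbf a}$ is the hard rule with independent standard Gumbel noise added to its $n$ scores. Either call takes one pass over the sample. The function $f$ is convex with gradient $\mathbf u(\cdot)$, and we write
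$$D_f(\mathbf a,\mathbf b)=f(\mathbf a)-f(\mathbf b)-\langle\mathbf u(\mathbf b),\mathbf a-\mathbf b\rangle .$$

### 3.2 Reduction to Intersecting Two Convex Sets

The basic task is the following. Given a nonempty compact convex target $\mathcal T\subseteq\mathcal D$, find a classifier $h$ and a point $\mathbf v\in\mathcal T$ with $\|\widehat C[h]-\mathbf v\|\le\epsilon$. Failure is allowed only if $\mathcal T\cap\widehat{\mathcal C}=\emptyset$.

To minimize a convex Lipschitz function $\Psi$ over a compact convex set $\mathcal D'\subseteq\mathcal D$, we use the targets $\{\mathbf v\in\mathcal D':\Psi(\mathbf v)\le t\}$. Start with the interval $[\min_{\mathcal D'}\Psi,\max_{\mathcal D'}\Psi]$ and solve the task at its upper end. Then bisect $\lceil\log_2(2/\epsilon)\rceil$ times, lowering the upper end after a success and raising the lower end after a failure. The output $\widehat h$ is the classifier from the last success. Theorem 1 specifies $\Psi$ and $\mathcal D'$.

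### 3.3 Gaussian Cutting-Plane Algorithm

We maintain a growing subspace $V$, and $P$ always denotes the projection onto the current $V^\perp$. For a threshold $G>0$, a *cut at* $\mathbf z$ is a triple $(h,\mathbf u,\mathbf v)$ with $\mathbf u=\widehat C[h]$, $\mathbf v\in\mathcal T$ and
$$\langle\mathbf z,\mathbf u-\mathbf v\rangle\ge-\epsilon,\qquad \|P(\mathbf u-\mathbf v)\|\le G.\tag{1}$$

**Algorithm 1 (Intersection).** Set $Z=\mathbb R^d$ and $V=\{0\}$, and let $\gamma=\mathcal N(0,\frac{16}{T}I)$. For $i=1,\dots,T$:

1. Let $\mathbf z$ be the mean of $\gamma$ conditioned on $Z$.
2. Obtain a cut $(h^i,\mathbf u_i,\mathbf v_i)$ at $\mathbf z$, and put $\mathbf w_i=\mathbf u_i-\mathbf v_i$.
3. If some $\beta\in\Delta_i$ has $\|\sum_j\beta_j\mathbf w_j\|\le\epsilon$, return $\sum_j\beta_jh^j$ and $\sum_j\beta_j\mathbf v_j$.
4. Replace $Z$ by $Z\cap\{\mathbf y:\langle\mathbf w_i,\mathbf y\rangle\le-\epsilon\}$.

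Lemmas 8 and 9 give the values of $G$ and $T$ and a budget of calls. A run fails if it exhausts its iterations or its budget.

### 3.4 Cuts from Plug-in Calls

The soft routine uses the convex potential
$$\Phi(\mathbf a)=f(\mathbf a)-\min_{\mathbf v\in\mathcal T}\langle\mathbf a,\mathbf v\rangle .$$
It keeps a list of iterates $\mathbf a_0=0,\mathbf a_1,\dots,\mathbf a_t$ throughout a run of Algorithm 1, starting with $t=0$. For $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit cleared. Put $\tau=G/16$.

**Algorithm 2 (Soft cut at $\mathbf z$).** Repeat the following round, with $\mathbf a=\mathbf a_t$.

1. By bisection, find $\alpha\in(0,\tau/\epsilon]$ such that $\mathbf b=\mathbf a+\alpha\mathbf z$ satisfies $\tau\le D_f(\mathbf a,\mathbf b)+\alpha\epsilon\le2\tau$. Put $\mathbf u=\mathbf u(\mathbf b)$.
2. If some $\mathbf v\in\mathcal T$ satisfies (1), return $(h_{\mathbf b},\mathbf u,\mathbf v)$.
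3. Find $\lambda\in[0,1]$ and $\mathbf e\in V^\perp$ with $\|\mathbf e\|\le1$ such that
$$\lambda\alpha\big(\langle\mathbf z,\mathbf v-\mathbf u\rangle-\epsilon\big)+(1-\lambda)\big(\langle\mathbf e,\mathbf v-\mathbf u\rangle-G\big)\ge0\quad\forall\mathbf v\in\mathcal T.\tag{2}$$
4. *Enlargement.* If $f(\mathbf a+\mathbf e)-f(\mathbf a)-\langle\mathbf u,\mathbf e\rangle>G/2$, add $\mathbf e$ to $V$ and end the round.
5. *Move.* Otherwise increase $t$ by one and set $\mathbf a_t=\lambda\mathbf b+(1-\lambda)(\mathbf a+\mathbf e)$. While $\Phi\big(\frac{\mathbf a_{t^-}+\mathbf a_t}{2}\big)\le\Phi(\mathbf a_t)-\tau$, replace $\mathbf a_t$ by this midpoint.

**Algorithm 3 (Hard cut at $\mathbf z$).**

1. Make a hard call to get $\mathbf u=\widehat C[g_{\mathbf z}]$. If $\|P\mathbf u\|>G/2$, add $P\mathbf u$ to $V$.
2. Let $\mathbf v$ minimize $\|P\mathbf v\|$ over $\{\mathbf v\in\mathcal T:\langle\mathbf z,\mathbf v\rangle\le\langle\mathbf z,\mathbf u\rangle\}$, and fail if this set is empty.
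3. If $\|P\mathbf v\|>G/2$, add $P\mathbf v$ to $V$. Return $(g_{\mathbf z},\mathbf u,\mathbf v)$.

## 4 Consistency Results

We return to general $B$. For $\delta\in(0,1)$ and a suitable absolute constant $c_0$, let
$$\rho=B\,\mathbf E\|\eta(X)-\widehat\eta(X)\|_1+c_0B\sqrt{\frac{d\log n+\log(1/\delta)}{N}}.$$
The algorithm needs either an upper bound on $\rho$ or the following assumption, which is implied by the strict feasibility condition in [1, Appendix A.1.1].

**Assumption 1.** For some $\mathbf c\in\mathcal C$ and a known $r>0$, every point of the affine hull of $\mathcal D$ within distance $r$ of $\mathbf c$ lies in $\mathcal F$.

**Theorem 1.** *Let $0<\epsilon\le B$. With Algorithm 2, the method of Section 3 makes*
$$O\!\left(\Big(\frac{B\log n}{\epsilon}\Big)^{2/3}\log^5\!\Big(2+\frac{B\log n}{\epsilon}\Big)\right)$$
*soft calls. With Algorithm 3, it makes*
$$O\!\left(\min\Big\{d,\ \frac{B\sqrt n}{\epsilon},\ \frac{B^2}{\epsilon^2}\Big\}\log^2\frac{2B}{\epsilon}\right)$$
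*hard calls. The implied constants are absolute. In either case, the following holds with probability at least $1-\delta$.*

*(a) Given $\bar\rho\ge\rho$, take $\Psi=\psi$ and $\mathcal D'=\{\mathbf v\in\mathcal D:\phi_k(\mathbf v)\le L\bar\rho\ \forall k\}$. Then*
$$\textbf{Optimality: }\ \psi(C[\widehat h])\le\psi^*+2L(\epsilon+\rho),\qquad \textbf{Feasibility: }\ \phi_k(C[\widehat h])\le2L(\epsilon+\bar\rho)\ \ \forall k.$$

*(b) Under Assumption 1, take $\Psi=\psi+L(1+4B/r)\operatorname{dist}(\cdot,\mathcal F)$ and $\mathcal D'=\mathcal D$. Then*
$$\textbf{Optimality: }\ \psi(C[\widehat h])\le\psi^*+\Big(4+\frac{8B}r\Big)L(\epsilon+\rho),\qquad \textbf{Feasibility: }\ \phi_k(C[\widehat h])\le4L(\epsilon+\rho)\ \ \forall k.$$

The proof in Appendix A.2 has three parts: (i) bounding the number of cuts in terms of $G$ and $\dim V$, (ii) bounding $\dim V$ and the work needed to produce the cuts, and (iii) passing from $\widehat C$ to $C$.

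**Remark (Consistency).** If $\mathbf E\|\eta(X)-\widehat\eta(X)\|_1\to0$ and $\epsilon\to0$ as $N\to\infty$, part (b) gives statistical consistency. For statistics in $[0,1]^d$, our $\rho$ is at most a constant times that of [1].

**Remark (Improvements over [1, 4]).** Compared with [1, Theorem 3], we need fewer calls, do not assume that $\psi$ is smooth, and have error linear in $\rho$. We claim novelty only for the number of calls, since [4] already obtains the other two features. For group confusion matrices, the soft bound also beats cutting planes once $mn^2$ exceeds $\epsilon^{-2/3}$ by logarithmic factors. The term $d$ in the hard bound recovers the known cutting-plane rate up to logarithms.

**Remark (Matrix games [8]).** With one sample point and $\mathcal T=\{0\}$, the task of Section 3.2 is an $\ell_2$-$\ell_1$ game, so the exponent is not new in that case. In general there are $N$ simplices and an arbitrary convex target. Flattening the simplices gives $n^N$ rows, which makes the logarithmic factors of [8] polynomial in $N$. Moreover, [8] uses arbitrary products with the payoff matrix and its transpose, whereas a soft call reveals only $d+1$ sample averages.

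## 5 Lower Bound

Consider algorithms that know $\sigma,\psi,\phi_k$ and $\eta$, but access the marginal of $X$ only through hard and soft calls. The calls use $\widehat\eta=\eta$ and exact expectations. The proof of Theorem 1(a) applies to this model with $\rho=\bar\rho=0$.

**Theorem 2.** *Suppose $p=\lfloor\min\{d-1,\ \epsilon^{-2/3}/1000\}\rfloor\ge20$. There is a problem with $n=2$, $B=L=1$, a linear objective and one strictly feasible constraint $\phi$, for which the following holds. If a randomized algorithm outputs, for every marginal and with probability at least $2/3$, a classifier satisfying $\psi(C[\widehat h])\le\psi^*+\epsilon$ and $\phi(C[\widehat h])\le\epsilon$, then it makes more than $p/4$ calls in the worst case.*

Thus, when both types of call are allowed and $B=L=1$, the optimal number of calls is $\min\{d,\epsilon^{-2/3}\}$ up to factors polylogarithmic in $n$ and $1/\epsilon$.

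## 6 Conclusion

Soft plug-in calls solve convex constrained classification at the dimension-free rate $\widetilde O(\epsilon^{-2/3})$, and this exponent cannot be improved. For hard calls alone, a gap remains between $\epsilon^{-2/3}$ and $\sqrt n/\epsilon$.

Our results count calls. The centroids and convex programs between calls do not use the data, and we treat them as exactly computable. We have not analyzed their running time or run experiments.

## A Proofs

### A.1 Proof Setup

We translate $\mathcal D$ into the ball of radius $B$ about the origin and divide by $B$. This replaces $(\epsilon,\rho,\bar\rho,r,L)$ by $(\epsilon/B,\rho/B,\bar\rho/B,r/B,LB)$, and each call for the new statistics can be computed from one call for the old ones. From now on $B=1$, so $\|\theta_j(x)\|\le1$.

Besides textbook inequalities, we use three published facts.

- **(F1)** Under a log-concave probability density, every closed halfspace containing the mean has probability at least $1/e$ [17].
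- **(F2)** Suppose a class of sets is parametrized by $\mathbb R^p$, and membership of each point is determined by the signs of at most $M$ affine functions of the parameter. Then its VC dimension is $O(p\log(2M))$ [18]. For a class of $[-1,1]$-valued functions whose subgraphs have VC dimension $v\ge1$, the expected supremum of $|\widehat{\mathbf E}-\mathbf E|$ is $O(\sqrt{v/N})$ [19].
- **(F3)** A $p\times m$ standard Gaussian matrix has operator norm above $\sqrt p+\sqrt m+t$ with probability at most $\exp(-t^2/2)$ [20].

### A.2 Proof of Theorem 1

Lemmas 8 and 9 show that Algorithm 1 succeeds within its budget whenever $\mathcal T\cap\widehat{\mathcal C}\ne\emptyset$. There are $O(\log(2/\epsilon))$ runs, which gives the stated numbers of calls.

Work on the event of Lemma 3, and let $L'$ be a Lipschitz constant for $\Psi$. In both parts $\widehat C[h^*]\in\mathcal D'$, so every run at a level $t\ge\Psi(\widehat C[h^*])$ succeeds. The lower end of the search interval therefore never exceeds $\Psi(\widehat C[h^*])$. The interval has initial length at most $2L'$ and final length at most $L'\epsilon$. Hence the last success yields $\mathbf v\in\mathcal D'$ with
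$$\|C[\widehat h]-\mathbf v\|\le\epsilon+\rho,\qquad \Psi(\mathbf v)\le\Psi(\widehat C[h^*])+L'\epsilon .$$
Since $\Psi(C[h^*])=\psi^*$, we obtain
$$\Psi(C[\widehat h])\le\psi^*+2L'(\epsilon+\rho).\tag{3}$$

In part (a), $L'=L$, so (3) gives optimality. Also $\phi_k(C[\widehat h])\le L\bar\rho+L(\epsilon+\rho)\le2L(\epsilon+\bar\rho)$.

In part (b), $L'=L(2+4/r)$ and $\psi\le\Psi$, so (3) again gives optimality. For feasibility, let $\mathbf u=C[\widehat h]$, let $\mathbf v'$ be its nearest point in $\mathcal F$, and suppose $\varrho=\|\mathbf u-\mathbf v'\|>0$. The point
$$\frac{r\mathbf u+\varrho\mathbf c}{r+\varrho}=\frac{r\mathbf v'+\varrho\big(\mathbf c+r(\mathbf u-\mathbf v')/\varrho\big)}{r+\varrho}$$
lies in $\mathcal C$ by the first expression and in $\mathcal F$ by the second. It is within $2\varrho/r$ of $\mathbf u$, so $\psi(\mathbf u)\ge\psi^*-2L\varrho/r$. Substituting in (3) gives $L(1+2/r)\varrho\le2L'(\epsilon+\rho)$, that is, $\varrho\le4(\epsilon+\rho)$. Finally, $\phi_k(\mathbf u)\le L\varrho$. ∎

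#### A.2.1 Estimation Lemma

**Lemma 3.** *With probability at least $1-\delta$, the bound $\|C[h]-\widehat C[h]\|\le\rho$ holds for $h^*$ and for all mixtures of hard and soft plug-in classifiers.*

*Proof.* Let $\bar C[h]=\mathbf E\sum_jh_j\theta_j$. For every $h$ we have $\|C[h]-\bar C[h]\|\le\mathbf E\|\eta-\widehat\eta\|_1$.

Fix $\xi\in\mathbb R^n$ and let $g_{\mathbf a,\xi}(x)=\operatorname{argmax}_j(\langle\mathbf a,\theta_j(x)\rangle+\xi_j)$. Consider the functions
$$x\mapsto\langle\mathbf e,\theta_{g_{\mathbf a,\xi}(x)}(x)\rangle,\qquad \mathbf a\in\mathbb R^d,\ \|\mathbf e\|\le1.$$
Whether such a function exceeds a given threshold at a given $x$ is determined by the signs of at most $n^2$ affine functions of $(\mathbf a,\mathbf e)$. By (F2),
$$\mathbf E\sup_{\mathbf a}\|\bar C[g_{\mathbf a,\xi}]-\widehat C[g_{\mathbf a,\xi}]\|=O\big(\sqrt{d\log n/N}\big).$$
Taking $\xi=0$ covers hard classifiers. Averaging over Gumbel $\xi$ and applying Jensen's inequality covers soft classifiers. For the single classifier $h^*$, the expected deviation is at most $1/\sqrt N$.

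Changing one sample point changes the supremum over all these classifiers by at most $2/N$. McDiarmid's inequality therefore adds at most $\sqrt{2\log(1/\delta)/N}$ with probability $1-\delta$. The bound extends to mixtures by convexity. ∎

#### A.2.2 Bounding the Number of Cuts

**Lemma 4.** *Suppose that every request for a cut is answered, that $\dim V\le s$ throughout, and that*
$$T\ge128(G/\epsilon)^2\log(4T),\qquad T\ge8(s+1)\log(21/\epsilon).\tag{4}$$
*Then Algorithm 1 succeeds, and every point $\mathbf z$ that it computes satisfies $\|\mathbf z\|^2\le8$.*

*Proof.* Suppose the algorithm has made $i\le T$ cuts without returning. We first show that
$$\gamma(Z)\ge\exp(-T/4).\tag{5}$$
The convex hull of $\mathbf w_1,\dots,\mathbf w_i$ is at distance more than $\epsilon$ from the origin. So there is $\mathbf z^*$ of norm $2$ with $\langle\mathbf w_j,\mathbf z^*\rangle\le-2\epsilon$ for all $j\le i$. Thus $Z\supseteq\mathbf z^*+S$, where
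$$S=\{\mathbf y:|\langle\mathbf w_j,\mathbf y\rangle|\le\epsilon\ \ \forall j\le i\}.$$
Since $S$ is symmetric,
$$\gamma(\mathbf z^*+S)=\exp(-T/8)\int_S\cosh\!\big(\tfrac T{16}\langle\mathbf z^*,\mathbf y\rangle\big)\,d\gamma(\mathbf y)\ge\exp(-T/8)\,\gamma(S).$$

Because $V$ only grows, $\|P\mathbf w_j\|\le G$ for all $j\le i$. For $\mathbf y\sim\gamma$, consider two independent events.

- The first is that $|\langle\mathbf w_j,P\mathbf y\rangle|\le\epsilon/2$ for all $j\le i$. It fails with probability at most $2T\exp(-\epsilon^2T/(128G^2))\le1/2$.
- The second is that every coordinate of $(I-P)\mathbf y$, in an orthonormal basis of $V$, has absolute value at most $\epsilon/(4\sqrt T)$. This bound is $\epsilon/16$ standard deviations, so the event has probability at least $(\epsilon/21)^s$.

Since $s\le T$ and $\|\mathbf w_j\|\le2$, the second event gives $|\langle\mathbf w_j,(I-P)\mathbf y\rangle|\le\epsilon/2$. The two events together imply $\mathbf y\in S$. Hence $\gamma(S)\ge(\epsilon/21)^{s+1}\ge\exp(-T/8)$, which proves (5).

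For the conditional mean $\mathbf z$, Jensen's inequality gives
$$\exp\big(\tfrac T{16}\|\mathbf z\|^2\big)\le\frac1{\gamma(Z)}\int\exp\big(\tfrac T{16}\langle\mathbf z,\mathbf y\rangle\big)\,d\gamma(\mathbf y)=\frac{\exp(T\|\mathbf z\|^2/32)}{\gamma(Z)}.$$
With (5), this yields $\|\mathbf z\|^2\le8$.

In an iteration that does not return, $\mathbf w_i\ne0$. By (1), the new set $Z$ lies in $\{\mathbf y:\langle\mathbf w_i,\mathbf y\rangle\le\langle\mathbf w_i,\mathbf z\rangle\}$. By (F1), $\gamma(Z)$ is multiplied by at most $1-1/e$. After $T$ such iterations, $\gamma(Z)\le(1-1/e)^T<\exp(-T/4)$, contradicting (5). ∎

#### A.2.3 Soft Calls

Define
$$A(\mathbf a)=\widehat{\mathbf E}\sum_jh_{\mathbf a,j}\theta_j\theta_j^\top,\qquad H^2(\mathbf a,\mathbf b)=\widehat{\mathbf E}\sum_j\big(\sqrt{h_{\mathbf a,j}}-\sqrt{h_{\mathbf b,j}}\big)^2.$$
The Hessian of $f$ is an average of covariance matrices, so $0\preceq\nabla^2f(\mathbf a)\preceq A(\mathbf a)\preceq I$.

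**Lemma 5.** *For all $\mathbf a,\mathbf b$ and all $\mathbf e$ with $\|\mathbf e\|\le1$,*
$$H^2(\mathbf a,\mathbf b)\le f(\mathbf a)+f(\mathbf b)-2f\big(\tfrac{\mathbf a+\mathbf b}2\big),\tag{6}$$
$$f(\mathbf a+\mathbf e)-f(\mathbf a)-\langle\mathbf u(\mathbf b),\mathbf e\rangle\le3\,\mathbf e^\top A(\mathbf a)\mathbf e+2D_f(\mathbf a,\mathbf b).\tag{7}$$

*Proof.* Write $p=h_{\mathbf a}$, $q=h_{\mathbf b}$ and $H=H(\mathbf a,\mathbf b)$. The right side of (6) equals $-2\widehat{\mathbf E}\log\sum_j\sqrt{p_jq_j}$. This is at least $2\widehat{\mathbf E}(1-\sum_j\sqrt{p_jq_j})=H^2$.

For $t\in[0,1]$ we have $h_{\mathbf a+t\mathbf e,j}\le\exp(2t)\,p_j$. Since $\int_0^1(1-t)\exp(2t)\,dt<2$, Taylor's formula gives
$$f(\mathbf a+\mathbf e)-f(\mathbf a)-\langle\mathbf u(\mathbf a),\mathbf e\rangle\le2\,\mathbf e^\top A(\mathbf a)\mathbf e .$$
Next, $p_j-q_j=2\sqrt{p_j}(\sqrt{p_j}-\sqrt{q_j})-(\sqrt{p_j}-\sqrt{q_j})^2$. By Cauchy–Schwarz,
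$$\langle\mathbf u(\mathbf a)-\mathbf u(\mathbf b),\mathbf e\rangle\le2H\sqrt{\mathbf e^\top A(\mathbf a)\mathbf e}+H^2\le\mathbf e^\top A(\mathbf a)\mathbf e+2H^2.$$
Adding the last two displays and using $H^2\le\widehat{\mathbf E}\,\mathrm{KL}(q\|p)=D_f(\mathbf a,\mathbf b)$ proves (7). ∎

**Lemma 6.** *Steps 1 and 3 of Algorithm 2 can be carried out. If $\|\mathbf z\|^2\le8$, step 1 takes $O(\log(2+\tau/\epsilon^2))$ calls. Each move decreases $\Phi$ by at least $\tau$ before its midpoint replacements.*

*Proof.* The function $Q(\alpha)=D_f(\mathbf a,\mathbf a+\alpha\mathbf z)+\alpha\epsilon$ satisfies $Q(0)=0$, $Q(\tau/\epsilon)\ge\tau$ and
$$Q'(\alpha)=\alpha\,\mathbf z^\top\nabla^2f(\mathbf a+\alpha\mathbf z)\mathbf z+\epsilon\in[\epsilon,\ \alpha\|\mathbf z\|^2+\epsilon].$$
Bisect $[0,\tau/\epsilon]$, keeping $Q<\tau$ at the left end and $Q\ge\tau$ at the right end. After $\lceil\log_2(1+\tau\|\mathbf z\|^2/\epsilon^2)\rceil$ halvings, the right end has $Q\le2\tau$.

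If step 2 does not return, then every $\mathbf v\in\mathcal T$ satisfies
$$\max\big\{\alpha(\langle\mathbf z,\mathbf v-\mathbf u\rangle-\epsilon),\ \|P(\mathbf v-\mathbf u)\|-G\big\}>0.$$
The left side is the maximum of
$$\lambda\alpha(\langle\mathbf z,\mathbf v-\mathbf u\rangle-\epsilon)+\langle\mathbf y,\mathbf v-\mathbf u\rangle-(1-\lambda)G$$
over the compact convex set of pairs $(\lambda,\mathbf y)\in[0,1]\times V^\perp$ with $\|\mathbf y\|\le1-\lambda$. This expression is affine in $\mathbf v$ and affine in $(\lambda,\mathbf y)$. By the minimax theorem, one pair makes it positive for all $\mathbf v\in\mathcal T$. Writing $\mathbf y=(1-\lambda)\mathbf e$ gives (2).

For a move, put $\mathbf d=\lambda\alpha\mathbf z+(1-\lambda)\mathbf e$, so that the new point is $\mathbf a+\mathbf d$. We have $f(\mathbf b)=f(\mathbf a)+\alpha\langle\mathbf u,\mathbf z\rangle-D_f(\mathbf a,\mathbf b)$. Since the condition in step 4 is false, convexity gives
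$$f(\mathbf a+\mathbf d)\le f(\mathbf a)+\langle\mathbf u,\mathbf d\rangle-\lambda D_f(\mathbf a,\mathbf b)+(1-\lambda)G/2 .$$
By (2), $\langle\mathbf d,\mathbf v\rangle\ge\langle\mathbf d,\mathbf u\rangle+\lambda\alpha\epsilon+(1-\lambda)G$ for all $\mathbf v\in\mathcal T$. Therefore
$$\Phi(\mathbf a+\mathbf d)\le\Phi(\mathbf a)-\lambda Q(\alpha)-(1-\lambda)G/2\le\Phi(\mathbf a)-\tau.\qquad∎$$

The matrices $A(\mathbf a_t)$ change during a run. The next proof shows that the midpoint tests keep all of them below one matrix of small trace, using the dyadic argument of Rademacher and Menshov.

**Lemma 7.** *Suppose $\mathcal T\cap\widehat{\mathcal C}\neq\emptyset$, and let $J=\lceil\log_2(1+(\log n)/\tau)\rceil$. A run contains at most $(\log n)/\tau$ moves and midpoint replacements in total, and*
$$\dim V\le108J^2(\log n)/G .$$

*Proof.* Take $\mathbf u^*\in\mathcal T\cap\widehat{\mathcal C}$. Then $f(\mathbf a)\ge\widehat{\mathbf E}\max_j\langle\mathbf a,\theta_j\rangle\ge\langle\mathbf a,\mathbf u^*\rangle$, so $\Phi\ge0$. Also $\Phi(0)=\log n$. Every move and every replacement decreases $\Phi$ by at least $\tau$. This proves the first claim, and shows that each index $t$ has at most $J$ binary digits.

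Fix the end of any round. For each iterate with $t\ge1$, the loop in step 5 has stopped, so $\Phi(\frac{\mathbf a_{t^-}+\mathbf a_t}2)>\Phi(\mathbf a_t)-\tau$. Since $\Phi-f$ is convex, (6) also holds with $\Phi$ in place of $f$. Hence
$$H^2(\mathbf a_{t^-},\mathbf a_t)\le\Phi(\mathbf a_{t^-})-\Phi(\mathbf a_t)+2\tau\le3\big(\Phi(\mathbf a_{t^-})-\Phi(\mathbf a_t)\big).$$
Let $I_l$ be the set of indices with $t-t^-=2^l$. The intervals $(t^-,t]$ for $t\in I_l$ are disjoint, and $\Phi(\mathbf a_t)$ is decreasing in $t$. Thus
$$\sum_{t\in I_l}H^2(\mathbf a_{t^-},\mathbf a_t)\le3\log n .\tag{8}$$

Put $\bar h_j(x)=\max_th_{\mathbf a_t,j}(x)$. The chain $t,t^-,(t^-)^-,\dots,0$ meets each $I_l$ at most once. So, pointwise,
$$\sqrt{\bar h_j}\le\sqrt{h_{\mathbf a_0,j}}+\sum_{l=0}^{J-1}\Big(\sum_{t\in I_l}\big(\sqrt{h_{\mathbf a_t,j}}-\sqrt{h_{\mathbf a_{t^-},j}}\big)^2\Big)^{1/2}.$$
Minkowski's inequality, (8) and $n\ge2$ give
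$$\widehat{\mathbf E}\sum_j\bar h_j\le\big(1+J\sqrt{3\log n}\big)^2\le9J^2\log n .$$
The matrix $\bar A=\widehat{\mathbf E}\sum_j\bar h_j\theta_j\theta_j^\top$ therefore has trace at most $9J^2\log n$, and $A(\mathbf a_t)\preceq\bar A$ for every $t$.

At an enlargement, $D_f(\mathbf a,\mathbf b)\le2\tau=G/8$. By (7), $G/2<3\mathbf e^\top A(\mathbf a)\mathbf e+G/4$, so $\mathbf e^\top\bar A\mathbf e>G/12$. The added vectors are mutually orthogonal and have norm at most one. Summing over them gives $(G/12)\dim V\le\operatorname{tr}\bar A$. ∎

**Lemma 8.** *Let $\mu=((\log n)/\epsilon)^{2/3}$ and $\ell=\log(2+(\log n)/\epsilon)$. Take $G=(\epsilon^2\log n)^{1/3}$, $s=108J^2\mu$, and the least integer $T$ satisfying (4). If $\mathcal T\cap\widehat{\mathcal C}\ne\emptyset$, Algorithm 1 succeeds within $O(\mu\ell^4)$ soft calls.*

*Proof.* We have $(G/\epsilon)^2=(\log n)/G=\mu$ and $J=O(\ell)$. Hence $s=O(\mu\ell^2)$ and $T=O(\mu\ell^3)$.

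By Lemma 7, $\dim V\le s$, and at most $s+16\mu$ rounds end without a cut. So every request is answered and Lemma 4 applies. There are at most $T+s+16\mu$ rounds. By Lemma 6, each uses $O(\ell)$ calls, apart from $O(\mu)$ calls in total for midpoint replacements. ∎

#### A.2.4 Hard Calls

**Lemma 9.** *Let $(G,s)$ be whichever of $(\epsilon,d)$, $((n\epsilon^2)^{1/4},4\sqrt n/\epsilon)$ and $(2,0)$ allows the smallest integer $T$ in (4), and use this $T$. If $\mathcal T\cap\widehat{\mathcal C}\ne\emptyset$, Algorithm 1 succeeds within*
$$T=O\big(\min\{d,\sqrt n/\epsilon,\epsilon^{-2}\}\log(2/\epsilon)\big)$$
*hard calls.*

*Proof.* Take $\mathbf u^*\in\mathcal T\cap\widehat{\mathcal C}$. Since $\mathbf u$ maximizes $\langle\mathbf z,\cdot\rangle$ over $\widehat{\mathcal C}$, the set in step 2 of Algorithm 3 contains $\mathbf u^*$. On return, $\|P\mathbf u\|\le G/2$ and $\|P\mathbf v\|\le G/2$. So each call produces a cut.

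Let $\Sigma=\widehat{\mathbf E}\sum_j\theta_j\theta_j^\top$, which has trace at most $n$. By Jensen's inequality, $\langle\mathbf e,\mathbf u'\rangle^2\le\mathbf e^\top\Sigma\mathbf e$ for all $\mathbf u'\in\widehat{\mathcal C}$ and all $\mathbf e$.

A unit direction $\mathbf e$ added in step 1 satisfies $\langle\mathbf e,\mathbf u\rangle>G/2$. For a unit direction added in step 3, optimality of $\mathbf v$ gives $\langle P\mathbf v,\mathbf u^*-\mathbf v\rangle\ge0$, so $\langle\mathbf e,\mathbf u^*\rangle\ge\|P\mathbf v\|>G/2$. In both cases $\mathbf e^\top\Sigma\mathbf e>G^2/4$. These directions are orthonormal, so $\dim V\le\min\{d,4n/G^2\}$. When $G=2$, no direction is ever added.

Thus $\dim V\le s$ for each of the three choices, and Lemma 4 applies. They give, respectively,
$$T=O\big(d\log(2/\epsilon)\big),\qquad T=O\big((\sqrt n/\epsilon)\log(2n/\epsilon)\big),\qquad T=O\big(\epsilon^{-2}\log(2/\epsilon)\big).$$
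The second is needed only when $n\le\epsilon^{-2}$, and then $\log(2n/\epsilon)=O(\log(2/\epsilon))$. ∎

### A.3 Proof of Theorem 2

**The problem.** Let $\mathcal X$ be the unit ball of $\mathbb R^p$ together with one extra point $x_0$, and let $Y$ be constant. Put $\zeta=1/(180p)$ and let $\mathbf e_1$ be the first basis vector. Define statistics in $\mathbb R^{p+1}$, padded with zeros to dimension $d$, by
$$\sigma(x,y,1)=0,\qquad \sigma(x,y,2)=(x,0)\ \text{ for }x\ne x_0,\qquad \sigma(x_0,y,2)=(-\zeta\mathbf e_1,\tfrac12).$$
Let $\mathcal D$ be the unit ball, and set
$$\psi(\mathbf u)=\tfrac14-u_{p+1},\qquad \phi(\mathbf u)=\|(u_1,\dots,u_p)\|-\epsilon.$$
Always predicting class 1 is strictly feasible.

For a positive semidefinite $M$ with $\|M\|\le1$, let $X=x_0$ with probability $1/2$. Otherwise let $X=M\omega$, where $\omega$ is uniform on the unit sphere. Writing $h(x)$ for the probability of predicting class 2, we have
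$$C[h]=\tfrac12\big(\mathbf E[h(M\omega)M\omega]-h(x_0)\zeta\mathbf e_1,\ \ h(x_0)/2\big).$$

**One call reveals at most one matrix–vector product.** Let $\mathbf a$ consist of the first $p$ coordinates of a query. The returned classifier and the contribution of $x_0$ do not depend on $M$. The rest of the answer is determined by
$$M\,\mathbf E[\chi(\langle M\mathbf a,\omega\rangle)\,\omega]\qquad\text{and}\qquad \mathbf E\log\big(1+\exp\langle M\mathbf a,\omega\rangle\big),$$
where $\chi$ is the step function or the logistic function. By rotational symmetry, the first quantity is $M^2\mathbf a$ times a function of $\|M\mathbf a\|$, and the second is a function of $\|M\mathbf a\|$. Since $\|M\mathbf a\|^2=\langle\mathbf a,M^2\mathbf a\rangle$, the product $M^2\mathbf a$ determines the answer.

**Two random instances.** Let $R$ be a $p\times m$ standard Gaussian matrix with $m\in\{p-1,p\}$. Put $W=RR^\top$ and $M=(W/(9p))^{1/2}$. By (F3), $\|M\|\le1$ with probability at least $0.99$. On the remaining event, we answer calls by the same formulas and require nothing of the output.

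*Case $m=p$.* The quantity $1/(W^{-1})_{11}$ is the squared distance of the first row of $R$ from the span of the other rows. It is therefore distributed as $g^2$ with $g\sim\mathcal N(0,1)$. Since $\mathbf P(|g|<1/20)\le0.04$, the vector $\mathbf b=M^{-1}\mathbf e_1$ has norm at most $60\sqrt p$ with probability at least $0.96$.

Also $\kappa:=\mathbf E\max(\omega_1,0)\ge1/\sqrt{2\pi p}\ge1/(3\sqrt p)$. On this event $\beta:=\zeta\|\mathbf b\|/\kappa\le1$, and we can define
$$h(x_0)=1,\qquad h(x)=\beta\,\mathbf 1[\langle\mathbf b,M^{-1}x\rangle>0]\ \text{ for }x\neq x_0.$$
Then $\mathbf E[h(M\omega)M\omega]=\beta\kappa M\mathbf b/\|\mathbf b\|=\zeta\mathbf e_1$. So $h$ is feasible and $\psi^*=0$. Every $\epsilon$-optimal classifier then has $\widehat h(x_0)\ge1-4\epsilon>1/2$.

*Case $m=p-1$.* A unit vector $\nu$ in the kernel of $M$ is uniform on the sphere, up to sign. The density of $\nu_1$ is at most $\sqrt{p/(2\pi)}$, so $|\nu_1|\ge1/(20\sqrt p)$ with probability at least $0.96$. Projecting on $\nu$ shows that an $\epsilon$-feasible classifier satisfies $\widehat h(x_0)\zeta|\nu_1|/2\le2\epsilon$. On this event,
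$$\widehat h(x_0)\le14400\,\epsilon\,p^{3/2}<1/2.$$

In each case, comparing $\widehat h(x_0)$ with $1/2$ identifies $m$ with probability at least $\frac23\cdot0.95>\frac58$. An algorithm making at most $p/4$ calls would therefore use at most $p/4$ products with $W$ to produce two output distributions at total variation distance more than $1/4$. Lemma 10 rules this out. ∎

The following lemma is a form of the known rank-testing bounds [15, 16]. We include a proof, based on the decomposition in [14], to fix the constants.

**Lemma 10.** *Let $p\ge20$. For any randomized algorithm making $t\le p/4$ adaptive products with $W$, the output distributions for $m=p$ and $m=p-1$ have total variation distance less than $1/4$.*

*Proof.* Condition on the algorithm's randomness. By rotational invariance, we may take the first query to be a multiple of $\mathbf e_1$. Decompose the other rows of $R$ along its first row and orthogonally to it. This gives
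$$W=\begin{pmatrix}S&\sqrt S\,\mathbf y^\top\\ \sqrt S\,\mathbf y&\mathbf y\mathbf y^\top+W'\end{pmatrix}.$$
Here $S\sim\chi^2_m$, $\mathbf y\sim\mathcal N(0,I_{p-1})$, and $W'$ has the law of $W$ with $(p,m)$ replaced by $(p-1,m-1)$. The three are independent.

Reveal $S$ and $\mathbf y$. This answers the first query, and each later product with $W$ can be computed from one product with $W'$. By induction, the output can be generated from independent variables $\chi^2_m,\dots,\chi^2_{m-t+1}$ by a randomized map that does not depend on $m$.

For $1\le i\le t$ and $a=(p-i)/2$, Taylor's formula and the bound $(\log\Gamma)''(x)\le1/(x-1)$ give
$$\mathrm{KL}(\chi^2_{p-i}\,\|\,\chi^2_{p-i+1})=\log\Gamma(a+\tfrac12)-\log\Gamma(a)-\tfrac12(\log\Gamma)'(a)\le\frac1{4(p-i-2)}.$$
Since $p-t-2\ge0.65p$, the total divergence is at most $(p/4)/(2.6p)<1/8$. The data-processing inequality and Pinsker's inequality complete the proof. ∎
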